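# Optimal allocation in platform trials with any number of arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In a platform trial, experimental arms join and leave at different times and share a control group. For two experimental arms, Bofill Roig, Glimm, Mielke and Posch found the allocation that minimises the largest variance of the period-adjusted effect estimators. They left the case of more arms open. We treat any number of arms and any prespecified schedule, assuming normal outcomes with a common variance, additive period effects and real-valued sample sizes.

For the stratified estimator with concurrent controls, an optimal design is given by an explicit threshold rule, with one weight per arm obtained by convex minimisation. In every admissible design and every period, the squared control proportion equals the sum of the squared experimental proportions. For the regression estimator with non-concurrent controls, we characterise all optimal designs through smallest enclosing balls.

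We also show that non-concurrent controls reduce the optimal maximum variance by a factor of at most 27/16, for any number of arms. This constant is sharp if arms may be suspended and reopened. For uninterrupted arms, the best constant lies between 25/16 and 27/16.

## 1 Introduction

A platform trial evaluates several treatments against one control while the set of recruiting arms changes. Sharing the control saves patients. However, such trials run for a long time, and drift in the outcomes can bias comparisons that pool data collected under different allocation ratios. The usual remedy is to adjust for period, a period being a time interval in which the allocation does not change.

The adjustment can be made in two ways. A stratified estimator combines within-period differences between an arm and its concurrent controls. A regression model with additive period effects can also use controls recruited before the arm opened [2, 3]. Under either analysis, the variances depend on how the patients of each period are divided among the arms.

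For a single period, the square root of $k$ rule goes back to Dunnett [4], and weighted and heteroscedastic versions are known [5, 6]. Bennett and Mander [7] and Pan et al. [8] optimised trials to which arms are added, for analyses without period adjustment. Rosa and Harman [9] studied the additive model in dose-escalation studies. They found a minimax design when the cohorts have equal sizes and each introduces one new dose. The closest work is that of Bofill Roig et al. [1], who minimised the maximum variance under both analyses for two experimental arms. With non-concurrent controls and three periods their solution is numerical, and they stated the extension to more arms as an open problem.

Here we consider any number of arms under the same model and criterion. There are three main results.

1. For the stratified estimator, Theorem 1 determines all optimal designs for a given schedule. It implies that every admissible design satisfies $p_0^2=\sum_{i\ge1}p_i^2$ in each period, where $p_0$ is the control proportion.
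2. For the regression estimator, Theorem 2 gives the optimal value and necessary and sufficient conditions for optimality.
3. Theorem 3 bounds the ratio of the two optimal variances by $27/16$. It also gives the sharp constant for each limit on the number of simultaneously open arms, when interruptions are allowed.

The proofs use convex duality in the tradition of optimal design theory [10], including designs with a fixed margin [11]. Our variational formula for the regression variance is the one behind the electrical interpretation of block designs [12]. The duality between variances and enclosing balls is classical [13], as is the lexicographic refinement of a minimax criterion [14].

Section 2 sets out the notation. Section 3 treats concurrent controls and Section 4 non-concurrent controls. Section 5 gives an example and Section 6 a discussion. Two longer calculations are in the supplementary material at the end.

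## 2 Trial designs and optimality criterion

Consider experimental arms $i=1,\dots,K$, a control $i=0$, and periods $s=1,\dots,S$. Period $s$ contains a fraction $r_s>0$ of the $N$ patients. In it, the control and a nonempty set $A_s$ of $k_s$ experimental arms are open. Put $I_s=A_s\cup\{0\}$. The sets $A_s$ and sizes $r_s$ form the *schedule*.

Arm $i$ is open in the periods $T_i=\{s:i\in A_s\}\neq\emptyset$. For a set $B$ of arms, put $T(B)=\bigcup_{i\in B}T_i$. The schedule is *uninterrupted* if every $T_i$ consists of consecutive periods. We assume this only where stated.

A *design* $p$ specifies a probability vector $(p_{j,s})_{j\in I_s}$ for each period. As in [1], the sample sizes $Nr_sp_{j,s}$ are treated as real numbers. Outcomes are independent, with distribution $N(\tau_s+\theta_j,\sigma^2)$ in arm $j$ and period $s$. Here $\theta_0=0$ and the period effects $\tau_s$ are unrestricted.

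For $x,y\ge0$, let

$$h(x,y)=\frac{xy}{x+y}=\min_v\{xv^2+y(1-v)^2\},\qquad h(0,0)=0 .$$

This function is continuous, concave, nondecreasing and homogeneous of degree one. The stratified estimator $\hat\theta_i$ is the inverse-variance weighted mean of the differences $\bar y_{i,s}-\bar y_{0,s}$, $s\in T_i$. Hence

$$\operatorname{Var}(\hat\theta_i)=\frac{\sigma^2}{NJ_i(p)},\qquad J_i(p)=\sum_{s\in T_i}r_s\,h(p_{0,s},p_{i,s}).\tag{1}$$

We call $J_i$ the information for arm $i$. Given precision demands $d_i>0$, a design is *optimal* if it attains

$$J^*=\max_p\min_i J_i(p)/d_i .\tag{2}$$

The criterion of [1] is the case of *equal demands*, $d_i=1$.

Criterion (2) may leave some periods undetermined. We therefore call a design *lexicographically optimal* if it maximises the smallest ratio $J_i/d_i$, then the second smallest, and so on. A design with finite variances is *admissible* if no other design lowers one variance without raising another.

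Multiplying all $r_s$ by a constant only rescales the information, so we may consider parts of a trial without renormalising. We use the minimax theorem [15] in the following form. If $f$ is continuous on a product of two compact convex subsets of Euclidean spaces, concave in $x$ and convex in $y$, then $\max_x\min_y f=\min_y\max_x f$.

## 3 Optimal designs

Following [1], we distinguish three cases.

- **Case 1.** Entry and exit times can be chosen.
- **Case 2.** Entry times are fixed and exit times can be chosen.
- **Case 3.** The whole schedule is fixed.

All three follow from one theorem for a given schedule. We begin with a single period. Write $x_+=\max(x,0)$.

**Lemma 1.** *Let $a_i\ge0$, $i\in A$, be weights that are not all zero. There is a unique $t>0$ with $\sum_{i\in A}(a_i-t)_+^2=t^2$. Every probability vector on $A\cup\{0\}$ satisfies*

$$\sum_{i\in A}a_i^2\,h(p_0,p_i)\le t^2,$$

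*with equality if and only if $p_i=p_0(a_i/t-1)_+$ for all $i\in A$.*

*Proof.* The function $\sum_i(a_i-t)_+^2-t^2$ is continuous and strictly decreasing on $[0,\infty)$. It is positive at zero and eventually negative, which gives $t$.

If $p_0+p_i>0$, then for every real $x$,

$$p_0x^2+p_i(a_i-x)^2-a_i^2h(p_0,p_i)=\frac{\{p_0x-p_i(a_i-x)\}^2}{p_0+p_i}.$$

If $p_0=p_i=0$, the left side is zero. Take $x=(a_i-t)_+$, so that $a_i-x=\min(a_i,t)$, and sum over $i$:

$$\sum_i a_i^2h(p_0,p_i)\le p_0t^2+\sum_ip_i\min(a_i,t)^2\le t^2 .$$

Equality holds throughout exactly when $p_i=0$ for $a_i<t$ and $p_it=p_0(a_i-t)$ for $a_i\ge t$. ∎

For weights $a\in[0,\infty)^K$, define the *threshold* $t_s(a)\ge0$ of period $s$ by

$$\sum_{i\in A_s}(a_i-t_s)_+^2=t_s^2 .\tag{3}$$

It is zero only if all open arms have weight zero. Otherwise, Lemma 1 gives the allocation

$$p_{0,s}=\frac{t_s}{t_s+\sum_{j\in A_s}(a_j-t_s)_+},\qquad p_{i,s}=\frac{(a_i-t_s)_+}{t_s+\sum_{j\in A_s}(a_j-t_s)_+}.\tag{4}$$

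Finally, let

$$F(\lambda)=\sum_s r_s\,t_s\big(\sqrt{\lambda_1},\dots,\sqrt{\lambda_K}\big)^2,\qquad \Lambda=\Big\{\lambda\ge0:\sum_id_i\lambda_i=1\Big\}.$$

**Theorem 1.** *Fix any schedule and any demands, and use the stratified estimators.*

*(a) The function $F$ is convex and homogeneous of degree one, and $J^*=\min_\Lambda F$.*

*(b) Let $\lambda$ be any minimiser. Put $a_i=\sqrt{\lambda_i}$ and $B=\{i:a_i>0\}$. A design is optimal if and only if it follows (4) in every period of $T(B)$ and has $J_i\ge d_iJ^*$ for $i\notin B$. In such a design $J_i=d_iJ^*$ for $i\in B$, and experimental arms outside $B$ receive no patients in $T(B)$.*

*(c) There is exactly one lexicographically optimal design. It is obtained in at most $K$ steps: use (4) on $T(B)$, delete the arms $B$ and the periods $T(B)$, and repeat for the remaining trial.*

*Proof.* (a) Applying Lemma 1 in each period gives

$$F(\lambda)=\max_p\sum_i\lambda_iJ_i(p).\tag{5}$$

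Thus $F$ is convex and homogeneous. Since $\min_iJ_i/d_i=\min_{\lambda\in\Lambda}\sum_i\lambda_iJ_i$, the minimax theorem gives $J^*=\min_\Lambda F$.

(b) An optimal design $p$ exists by compactness. It satisfies

$$J^*\le\sum_i\lambda_iJ_i(p)\le F(\lambda)=J^* .$$

Equality in the first inequality gives $J_i(p)=d_iJ^*$ on $B$. Equality in the second gives (4) on $T(B)$, by Lemma 1.

Conversely, for $i\in B$ the information $J_i$ depends only on the allocations in $T(B)$. Any design that follows (4) there agrees on these periods with an optimal design, so it has $J_i=d_iJ^*$ on $B$. It is therefore optimal if the other arms satisfy the stated inequalities.

(c) We use induction on $K$. If $B$ contains all arms, the claim follows from (b). Otherwise, (b) shows that the remaining trial has a design with all ratios at least $J^*>0$. In particular, each remaining arm is open in some remaining period.

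For any optimal design, the ordered list of ratios consists of $|B|$ copies of $J^*$, followed by the ordered list for the remaining trial. The full list is therefore lexicographically largest exactly when the remaining trial uses its own lexicographic optimum. That optimum is unique by induction. ∎

If all weights are positive, (4) defines a complete design $p(a)$, which does not change when $a$ is rescaled. Taking $\lambda_i\propto a_i^2$ in (5) gives

$$\min_i\frac{J_i(p(a))}{d_i}\le J^*\le F(\lambda)\le\max_i\frac{J_i(p(a))}{d_i}.\tag{6}$$

This bounds the error of any numerically computed weights. If the outer terms agree, then $\lambda$ is a minimiser and $p(a)$ is the only optimal design.

**Corollary 1.** *For the stratified estimators, the admissible designs are exactly the lexicographic optima obtained as the demands vary. In every period, each of them satisfies*

$$p_{0,s}^2=\sum_{i\in A_s}p_{i,s}^2 .\tag{7}$$

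*Consequently $1/(1+\sqrt{k_s})\le p_{0,s}\le1/2$, and no arm receives more patients than the control in any period.*

*Proof.* A lexicographic optimum is admissible by definition. Conversely, let $p$ be admissible and set $d_i=J_i(p)$. The lexicographic optimum $p'$ for these demands has $J_i(p')\ge J_i(p)$ for all $i$. Admissibility forces equality, so $p$ is also lexicographically optimal, and $p=p'$.

Every period of this design has the form (4), so (3) gives (7). The bounds follow from (7) and $\|x\|_2\le\|x\|_1\le\sqrt{k_s}\,\|x\|_2$, applied to $x=(p_{i,s})_{i\in A_s}$. ∎

For a one-period trial, (7) is implicit in the known weighted square root rule [5]. For two arms it is equivalent to equation (8) of [1]. Corollary 1 extends it to every schedule and to every criterion that is strictly increasing in each variance, such as their sum.

In Sections 3.1–3.3 the demands are equal.

### 3.1 Case 1: Free entry and exit times

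For $\lambda_i=1/K$, equation (3) gives $t_s^2=k_s/\{K(1+\sqrt{k_s})^2\}$. This increases strictly with $k_s$. Hence every schedule has $J^*\le(1+\sqrt K)^{-2}$, and equality requires all arms to be open throughout. In that case $p(1,\dots,1)$ attains the bound and is the only optimal design. We recover the multi-arm trial with allocation $\sqrt K:1:\dots:1$.

### 3.2 Case 2: Fixed entry times

Number the arms in order of entry. Any choice of exit times subdivides the intervals between successive entries. Since $h$ is concave and homogeneous, it is superadditive, so merging these subdivisions cannot reduce any $J_i$.

It therefore suffices to apply Theorem 1 to the nested schedule $A_1\subset\dots\subset A_S$, in which no arm is formally closed. The zeros of the resulting allocation determine the exit times.

**Proposition 1.** *For a nested schedule and equal demands, the lexicographically optimal design has the following properties.*

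*(a) For each arm $i$, the ratio $p_{i,s}/p_{0,s}$ is nonincreasing over $s\in T_i$.*

*(b) If $i<j$, then $p_{i,s}\le p_{j,s}$ for all $s\in T_j$.*

*Thus each arm recruits without interruption, and the arms finish in their order of entry, possibly with ties.*

*Proof.* Take $a$ and $B$ from Theorem 1(b). Suppose that $i<j$ and $a_i>a_j$. Then $i\in B$ and $T_j\subseteq T_i\subseteq T(B)$. By (4), $p_{j,s}\le p_{i,s}$ on $T_j$, with strict inequality whenever $p_{j,s}>0$. Since $J_j>0$, this gives $J_j<J_i=J^*$, which is impossible. Hence $a_1\le\dots\le a_K$.

It follows that $B$ consists of the last entrants and $T(B)$ of the last periods. On $T(B)$ the thresholds are nondecreasing, because the sets $A_s$ grow. Both claims now follow from (4) on these periods, where arms outside $B$ have ratio zero. The earlier periods form a smaller nested trial, and induction completes the proof. ∎

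With two arms and $r_1<1/2$, it is optimal for both to recruit until the end [1]. This fails for every $K\ge3$, even when the optimal variances are all equal.

To see this, let arm $s$ enter in period $s$, and take $a_i=(25/18)^i$. For $s\ge2$ the threshold is $t_s=13a_s/25$, because

$$\frac{a_s}{t_s}-1=\frac{12}{13},\qquad \frac{a_{s-1}}{t_s}-1=\frac5{13},\qquad \frac{a_i}{t_s}\le\frac{324}{325}\quad(i\le s-2).$$

So from period 2 on, $p(a)$ allocates $13:5:12$ to the control, the previous entrant and the newest entrant. Older arms receive no patients. The two recruiting arms gain information $13r_s/108$ and $26r_s/125$, respectively.

All arms therefore have the same information $J$ if

$$r_K=\tfrac{125}{26}J,\qquad r_s=\tfrac{125}{26}\big(J-\tfrac{13}{108}r_{s+1}\big)\quad(2\le s<K),\qquad r_1=4\big(J-\tfrac{13}{108}r_2\big).$$

These sizes are positive because $\frac{13}{108}\cdot\frac{125}{26}<1$, and $J$ can be chosen so that they sum to one. By (6), $p(a)$ is the only optimal design. For $K=3$, the sizes are approximately $0.307$, $0.205$ and $0.488$, and arm 1 must stop when arm 3 enters.

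### 3.3 Case 3: Fixed entry and exit times

Theorem 1 applies directly. We now determine when the optimum is unique and when it equalises the variances.

For a nonempty proper subset $B$ of the arms, let $J_B^*$ be the optimal value of the trial with only the arms $B$ and the periods $T(B)$. Let $J_{-B}^*$ be the optimal value for the other arms in the other periods. Set $J_{-B}^*=0$ if one of those arms has no period left.

**Proposition 2.** *For equal demands, the following are equivalent.*

*(i) The optimal design is unique.*

*(ii) Every optimal design gives all arms the same variance.*

*(iii) There are positive weights $a$ with $J_1(p(a))=\dots=J_K(p(a))$.*

*(iv) $J_B^*\ge J_{-B}^*$ for every nonempty proper subset $B$.*

*Proof.* By (6), (iii) implies (i) and (ii).

Suppose that (iv) fails for some $B$. We have $J_B^*\ge J^*$, since the patients of arms outside $B$ can be reassigned to control. Combining optimal designs for the two parts thus gives an optimal design for the whole trial. Its variances are unequal, and it stays optimal under small changes outside $T(B)$. So (i) and (ii) each imply (iv).

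Now assume (iv), and choose a minimiser $\lambda$ of $F$ whose support $B$ is as large as possible. Suppose that $B$ is proper. Theorem 1 gives $J_B^*\le F(\lambda)=J^*\le J_{-B}^*$, so $J_{-B}^*=J^*$ by (iv).

Let $\lambda'$ be a minimiser for the remaining trial, extended by zeros. For small $\varepsilon>0$, the weights $\sqrt{\varepsilon\lambda_i'}$ lie below all thresholds in $T(B)$ and leave them unchanged. Hence $F(\lambda+\varepsilon\lambda')=(1+\varepsilon)J^*$. Then $(\lambda+\varepsilon\lambda')/(1+\varepsilon)$ is a minimiser with larger support, a contradiction. So $B$ contains all arms, and Theorem 1(b) gives (iii). ∎

For the three-period trial of [1], condition (iv) reads $r_1\le1/2$ and $r_3\le1/2$.

We can also say exactly when the square root of $k$ rule, applied in every period, is optimal. Suppose that the arms cannot be split into two groups that are never open together. Then this rule is optimal if and only if

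$$\sum_{s\in T_i}\frac{r_s}{(1+\sqrt{k_s})^2}\quad\text{is the same for all } i.\tag{8}$$

Indeed, the rule is the design $p(1,\dots,1)$, and the sum in (8) is its information $J_i$. Sufficiency follows from (6). For necessity, note that the rule gives patients to every open arm. If it is optimal, the set $B$ in Theorem 1(b) shares no period with its complement, so $B$ contains all arms and the $J_i$ are equal. Condition (8) extends the condition $r_1=r_3$ of [1].

## 4 Optimal allocation with non-concurrent controls

Let $\tilde\theta_i$ be the least squares estimator in the additive model, fitted to all arms in a set of periods $D_i\supseteq T_i$. *Analysis at exit*, as in [1, 3], means $D_i=\{1,\dots,\max T_i\}$. Regression on the concurrent periods only, or on the whole trial, is covered as well.

For $u=(u_0,\dots,u_K)$, put $\bar u_s=\sum_{j\in I_s}p_{j,s}u_j$ and

$$Q_i(p,u)=\sum_{s\in D_i}r_s\sum_{j\in I_s}p_{j,s}(u_j-\bar u_s)^2 .$$

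This function is concave in $p$ and convex in $u$. The variance of a regression coefficient is $\sigma^2$ divided by the residual sum of squares from regressing its column on the other columns. Therefore

$$\operatorname{Var}(\tilde\theta_i)=\frac{\sigma^2}{N\tilde J_i(p)},\qquad \tilde J_i(p)=\min\{Q_i(p,u):u_0=0,\ u_i=1\},\tag{9}$$

where $\tilde J_i=0$ means that $\theta_i$ is not estimable. Truncating $u$ to $[0,1]$ does not increase $Q_i$, so the minimum may be restricted to this range. In particular, $\tilde J_i$ is continuous and concave.

We have

$$J_i(p)\le\tilde J_i(p)\le\sum_{s\in T_i}r_s\,p_{i,s}(1-p_{i,s}).\tag{10}$$

For the first inequality, keep only the terms of $Q_i$ with $s\in T_i$ and $j\in\{0,i\}$. For the second, take $u_j=0$ for all $j\ne i$. In this section, a design is optimal if it attains $\tilde J^*=\max_p\min_i\tilde J_i(p)/d_i$.

The following fact takes the place of Lemma 1. Let the smallest closed ball containing finitely many points $x_j$ have centre $c$ and radius $R$. For probability weights $q_j$ with mean $\bar x=\sum_j q_jx_j$,

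$$\sum_jq_j\|x_j-\bar x\|^2=\sum_jq_j\|x_j-c\|^2-\|\bar x-c\|^2\le R^2 .\tag{11}$$

Equality holds exactly when all the weight is on the boundary of the ball and $\bar x=c$. We call such weights *balanced*. They always exist: if $c$ were outside the convex hull of the boundary points, moving it slightly towards the nearest point of that hull would allow a smaller ball.

Let $\mathcal Z$ be the set of matrices $Z=(z_{ij})$, $1\le i\le K$, $0\le j\le K$, with

$$z_{i0}=0,\qquad 0\le z_{ij}\le z_{ii},\qquad \sum_id_iz_{ii}^2=1 .$$

In period $s$, represent arm $j\in I_s$ by the point $z_j^s=(z_{ij})_{i:\,s\in D_i}$. This point has one coordinate for each analysis that uses the period, and the control lies at the origin. Let $c^s=(c_{is})$ and $R_s$ be the centre and radius of the smallest ball containing these points. Put

$$G(Z)=\sum_sr_sR_s^2,\qquad B=\{i:z_{ii}>0\}.$$

**Theorem 2.** *Fix any schedule, demands and analysis periods $D_i\supseteq T_i$, and use the regression estimators.*

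*(a) $\tilde J^*=\min_{\mathcal Z}G$.*

*(b) A design $p$ is optimal and a matrix $Z\in\mathcal Z$ is a minimiser if and only if:*

- *(i) in each period, the proportions $p_{j,s}$ are balanced for the points $z_j^s$;*
- *(ii) $\sum_{s\in D_i\cap T_j}r_sp_{j,s}(z_{ij}-c_{is})=0$ for all $i\in B$ and $j\notin\{0,i\}$;*
- *(iii) every $i\in B$ attains $\min_l\tilde J_l(p)/d_l$.*

*Whenever (i) and (ii) hold,*

$$z_{ii}\tilde J_i(p)=\sum_{s\in T_i}r_sp_{i,s}(z_{ii}-c_{is}),\qquad i\in B.\tag{12}$$

*(c) Let $B$ come from a minimiser. In the periods $T(B)$, every optimal design gives no patients to experimental arms outside $B$, and at most half of the patients to any arm, including the control. If every $D_i$ contains all periods, the optimal allocation in $T(B)$ is unique.*

*Proof.* (a) Write $z_{i\cdot}$ for row $i$ of $Z$, and let $\bar z^s=\sum_{j\in I_s}p_{j,s}z_j^s$. Define

$$Q(p,Z)=\sum_iQ_i(p,z_{i\cdot})=\sum_sr_s\sum_{j\in I_s}p_{j,s}\|z_j^s-\bar z^s\|^2 .$$

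By (11), $\max_pQ(p,Z)=G(Z)$, and the maximisers are the designs satisfying (i).

For $\lambda\in\Lambda$, let $\mathcal Z_\lambda$ be the compact convex subset of $\mathcal Z$ on which $z_{ii}=\sqrt{\lambda_i}$ for all $i$. By (9), $\sum_i\lambda_i\tilde J_i(p)=\min_{Z\in\mathcal Z_\lambda}Q(p,Z)$. Two applications of the minimax theorem give

$$\tilde J^*=\min_\lambda\max_p\min_{Z\in\mathcal Z_\lambda}Q(p,Z)=\min_\lambda\min_{Z\in\mathcal Z_\lambda}G(Z).$$

(b) For all $p$ and $Z$,

$$\min_i\tilde J_i(p)/d_i\le\sum_iz_{ii}^2\tilde J_i(p)\le Q(p,Z)\le G(Z).$$

By (a), $p$ and $Z$ are both optimal exactly when equality holds throughout. The first equality is (iii), and the last is (i).

The middle equality says that each row $i\in B$ minimises the convex quadratic $Q_i(p,\cdot)$ with coordinates $0$ and $i$ held fixed. Now

$$\frac{\partial Q_i}{\partial u_j}=2\sum_{s\in D_i\cap T_j}r_sp_{j,s}(u_j-\bar u_s),$$

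and $\bar z^s=c^s$ under (i). So, given (i), the middle equality is (ii). Euler's identity $2Q_i=\sum_ju_j\,\partial Q_i/\partial u_j$ then gives (12).

(c) Replace the columns $j\notin B$ of the minimiser by zero. This preserves the diagonal and moves the corresponding points onto that of the control. No radius increases, so we still have a minimiser. Let $p$ be optimal and let $s\in T(B)$.

The points of period $s$ include the origin and a nonzero point, so $R_s>0$. All coordinates are nonnegative. If $c^s$ were zero, balanced weights would be carried by points at the origin, and these are not on the boundary. Hence $c_{is}>0$ for some $i\in B$ with $s\in D_i$.

For an experimental arm $j\notin B$, condition (ii) becomes

$$\sum_{s'\in D_i\cap T_j}r_{s'}p_{j,s'}c_{is'}=0 .$$

All terms are nonnegative, so arm $j$ receives no patients in period $s$. Moreover, for any $j\in I_s$, balance gives

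$$p_{j,s}R_s=\Big\|\sum_{l\ne j}p_{l,s}(z_l^s-c^s)\Big\|\le(1-p_{j,s})R_s ,$$

so $p_{j,s}\le1/2$.

Finally, suppose that every analysis uses all periods. Let $Z_B=(z_{ij})_{i,j\in B}$. Put $M=\sum_sr_s\{\operatorname{diag}(q_s)-q_sq_s^\top\}$, where $q_s=(p_{j,s})_{j\in B}$ and closed arms have proportion zero. Conditions (ii) and (12) say that

$$Z_BM=\operatorname{diag}(z_{ii}\tilde J_i).$$

The right side is invertible, hence so is $Z_B$. The points of the control and of the arms in $B$ are therefore affinely independent. In each period of $T(B)$, the proportions must be the unique barycentric coordinates of $c^s$. ∎

In Sections 4.1 and 4.2 the demands are equal and arms are analysed at exit.

### 4.1 Cases 1 and 2: Free exit times

Enlarging $D_i$ adds nonnegative terms to $Q_i$. Merging periods within $D_i$ replaces within-period sums of squares by a total sum of squares, which is at least as large. Neither operation can reduce $\tilde J_i$.

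In Case 1, it is therefore optimal to use a single period. There $\tilde J_i=J_i$, as is seen by taking $u_j=\bar u_1$ for the other experimental arms in (9). The square root of $K$ rule is again optimal.

In Case 2, it is optimal to use the nested schedule and analyse every arm at the end. By Theorem 2(c), each arm outside $B$ must obtain its patients before the first arm of $B$ enters. Thus $B$ consists of the last entrants, and from the first of these entries on, the optimal allocation for this schedule is unique.

### 4.2 Case 3: Fixed entry and exit times

Theorem 2 characterises the optimal designs for any fixed schedule. For two arms its conditions reduce to two short equations. This settles the case that was handled numerically in [1], whose supplement records an unsimplified Lagrange condition for it.

**Proposition 3.** *Let $A_1=\{1\}$, $A_2=\{1,2\}$ and $A_3=\{2\}$, with $0<r_1<1/2$ and $0\le r_3<1/2$. If $r_3=0$, period 3 is omitted. For equal demands and analysis at exit, the optimal design is unique. It allocates $1:1$ in periods 1 and 3. In period 2 it is the unique probability vector $(p_0,p_1,p_2)$ with $0<p_1<p_0$ and $0<p_2<1/2$ that satisfies*

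$$4r_2\,p_0p_1\,(p_1^2+p_2^2-p_0^2)=r_1(p_0-p_1)(1-2p_2),\tag{13}$$

$$\frac{2p_0p_2^2}{1-2p_1}-\frac{p_0p_1}{1-p_2}=\frac{r_1-r_3}{4r_2}.\tag{14}$$

The proof is in Supplementary Section A. Equation (13) shows how non-concurrent controls alter (7). The control proportion falls below $(p_1^2+p_2^2)^{1/2}$, but it stays above the proportion of the first arm.

### 4.3 The gain from non-concurrent controls

In a long platform trial, non-concurrent controls can outnumber the concurrent controls of an arm by any factor. Nevertheless, once the allocation is optimised, their benefit is bounded by a small constant.

For $k\ge2$, put $m=\min(k,4)$ and

$$C_k=\Big(1-\frac1m\Big)\Big(1+\frac1{\sqrt m}\Big)^2 .$$

Thus $C_2=(3+2\sqrt2)/4\approx1.457$, $C_3=(8+4\sqrt3)/9\approx1.659$, and $C_k=27/16$ for all $k\ge4$.

**Theorem 3.**

*(a) Suppose that at most $k$ experimental arms are open in each period. For every design $p$ there is a design $p'$ on the same schedule with $\tilde J_i(p)\le C_kJ_i(p')$ for all arms and all choices of $D_i$. In particular, for all demands,*

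$$J^*\le\tilde J^*\le C_kJ^*\le\tfrac{27}{16}J^* .$$

*(b) Among these schedules, with $K$ unrestricted and interruptions allowed, the supremum of $\tilde J^*/J^*$ equals $C_k$. This holds already for equal demands and analysis at exit.*

*(c) Among uninterrupted schedules, with no limit on the number of open arms, equal demands and analysis at exit, the supremum is at least $25/16$.*

*Proof of (a).* Put $\kappa=m^{-1/2}\in[1/2,1/\sqrt2]$, and define

$$b=\kappa(1-\kappa),\qquad L(x)=\kappa^3(2\kappa-1)+(1-2\kappa^2)x .$$

Both coefficients of $L$ are nonnegative. Expanding both sides verifies the identity

$$(1+\kappa)^2bL(x)-x(1-x)\{b+L(x)\}=(x-\kappa^2)^2\big\{(1-2\kappa^2)x+(1+\kappa)^2(1-\kappa)(2\kappa-1)\big\}.$$

The right side is nonnegative for $0\le x\le1$. Hence

$$x(1-x)\le(1+\kappa)^2\,h\big(b,L(x)\big).\tag{15}$$

Set $p'_{i,s}=L(p_{i,s})/(1-\kappa^2)$ for $i\in A_s$, and assign the other patients to control. We have $k_s\kappa^3(2\kappa-1)\le\kappa(2\kappa-1)$, because either $k_s\le m=\kappa^{-2}$ or $\kappa=1/2$. Therefore

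$$\sum_{i\in A_s}L(p_{i,s})\le\kappa(2\kappa-1)+1-2\kappa^2=1-\kappa .$$

So $p'$ is a design, and $p'_{0,s}\ge\kappa/(1+\kappa)=b/(1-\kappa^2)$. By (15) and the monotonicity and homogeneity of $h$,

$$p_{i,s}(1-p_{i,s})\le(1+\kappa)^2(1-\kappa^2)\,h(p'_{0,s},p'_{i,s})=C_k\,h(p'_{0,s},p'_{i,s}).$$

Multiply by $r_s$, sum over $s\in T_i$, and apply (10). ∎

Parts (b) and (c) are proved in Supplementary Section B.

For the constant $27/16$, the construction reduces to $p'_{i,s}=\frac23p_{i,s}$. One third of the patients go directly to control, and the others are randomised according to $p$. With $27/16$ times as many patients in each period, the stratified analysis of this design is at least as precise, for every arm, as the regression analysis of $p$.

## 5 Example

Consider three experimental arms and five periods of equal size. Arm $i$ is open in periods $i$, $i+1$ and $i+2$. We use the stratified estimator and equal demands.

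By symmetry, we try weights $a=(1,x,1)$. For $x$ near one, (3) gives

$$t_2=t_4=1+x-\sqrt{2x},\qquad t_3=\tfrac12\big(2+x-\sqrt{4x-x^2}\big).$$

The three informations agree at $x\approx1.1415$. By (6), this gives the unique optimal design, with $J^*\approx0.1054$.

**Table 1.** Optimal allocation proportions.

| | Period 1 | Period 2 | Period 3 | Period 4 | Period 5 |
|---|---|---|---|---|---|
| Arm 3 | – | – | 0.184 | 0.245 | 0.500 |
| Arm 2 | – | 0.338 | 0.262 | 0.338 | – |
| Arm 1 | 0.500 | 0.245 | 0.184 | – | – |
| Control | 0.500 | 0.417 | 0.370 | 0.417 | 0.500 |

Table 2 compares this design with the two usual rules. As in the case study of [1], we take effects of $0.72\sigma$ and a one-sided level of $0.025$. The last column is the total size needed for at least 80% power in each comparison. It is calculated from (1) with known variance, without rounding the individual group sizes.

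**Table 2.** Variances in units of $\sigma^2/N$, and required total size.

| Allocation | Arms 1 and 3 | Arm 2 | Required $N$ |
|---|---|---|---|
| Equal | 9.23 | 10.91 | 166 |
| Square root of $k$ | 9.00 | 10.48 | 159 |
| Optimal | 9.49 | 9.49 | 144 |

The optimal design already favours arm 2 in period 2, because that arm will later compete with arm 3. If arm 3 and period 5 are removed, (8) holds, and arms 1 and 2 receive equal proportions in period 2.

## 6 Discussion

We have extended the allocation results of [1] to any number of arms. With concurrent controls, an optimal design is described by one weight per arm and one threshold per period. The square root of $k$ rule is the special case of equal weights, and its control proportion is a lower bound for every admissible design.

Two features of the two-arm solution do not persist. An early arm may have to stop before the trial ends, even when exit times are free and all variances are equal. The optimal allocation can also depend on arms that have not yet entered. Relation (7), in contrast, involves only the current period, so it can be used to set the control proportion when future entries are unknown.

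With non-concurrent controls and three or more arms, Theorem 2 gives a characterisation rather than a closed form. By Theorem 3, the regression analysis saves at most $11/27$, about 41%, of the patients required by an optimal stratified design with the same relative period sizes. Uninterrupted trials can approach a saving of 36%, although our example does so by leaving some arms without concurrent controls. We have not determined the sharp constant for uninterrupted trials.

All results assume a prespecified schedule, a common variance and no treatment-by-period interaction. Data-dependent stopping and exact integer allocations are not covered.

## Supplementary material

### A Proof of Proposition 3

**Geometry of equation (13).** Let $(p_0,p_1,p_2)$ lie in the stated region and satisfy (13). Then $p_0^2<p_1^2+p_2^2$, so $p_0<p_1+p_2$. Also $p_1<p_0$ and $p_2<p_0+p_1$. The three numbers are therefore the sides of a nondegenerate triangle.

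Let $\alpha$ and $\beta$ be the angles that side $p_2$ makes with sides $p_0$ and $p_1$, respectively. Then

$$p_0\sin\alpha=p_1\sin\beta,\qquad p_0\cos\alpha+p_1\cos\beta=p_2.\tag{16}$$

The cosine rule and $p_0+p_1+p_2=1$ give $\cos\alpha>0$ and

$$1+\cos\alpha=\frac{1-2p_1}{2p_0p_2},\qquad p_1\cos\beta=\frac{p_1^2+p_2^2-p_0^2}{2p_2},\qquad \cos\alpha-\cos\beta=\frac{(p_0-p_1)(1-2p_2)}{2p_0p_1p_2}.$$

Hence (13) says that

$$\tfrac14r_1(\cos\alpha-\cos\beta)=r_2p_1\cos\beta,\tag{17}$$

and the left side of (14) equals

$$\Delta=\frac{p_2}{1+\cos\alpha}-h(p_0,p_1).$$

**Existence.** Fix $p_2\in(0,1/2)$ and write $\delta=p_0-p_1$. Equation (13) becomes

$$r_2\{(1-p_2)^2-\delta^2\}\{p_2^2-(1-p_2)\delta\}=r_1\delta(1-2p_2).$$

On $0\le\delta\le p_2^2/(1-p_2)$, the left side decreases strictly from a positive value to zero. The right side increases from zero. So there is a unique root in this interval. It depends continuously on $p_2$ and gives a point of the stated region.

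As $p_2\to0$, we have $\delta\to0$ and $\Delta\to-1/4$. As $p_2\to1/2$, the equation forces $\delta\to1/2$, so $p_1\to0$ and $\Delta\to1/4$. The assumptions $r_1,r_3<1/2$ give $|r_1-r_3|<r_2$. By the intermediate value theorem, (14) holds for some $p_2$.

**Optimality and uniqueness.** Take any solution of (13) and (14) in the region, and use $1:1$ allocation in periods 1 and 3. Up to a positive normalising factor, define $Z\in\mathcal Z$ by

$$z_{11}=\sin\alpha+\sin\beta,\qquad z_{12}=\sin\alpha,\qquad z_{21}=\cos\alpha-\cos\beta,\qquad z_{22}=1+\cos\alpha .$$

In period 2, put $c=(\sin\alpha,\cos\alpha)$. The points of arms 0, 1 and 2 differ from $c$ by the unit vectors

$$(-\sin\alpha,-\cos\alpha),\qquad(\sin\beta,-\cos\beta),\qquad(0,1).$$

By (16), their weighted mean is $c$. Their weighted mean squared distance from any other point then exceeds one. So the unit ball about $c$ is the smallest enclosing ball, and the weights are balanced. Periods 1 and 3 each have two distinct points, for which only equal weights are balanced. Thus condition (i) of Theorem 2 holds.

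Condition (ii) for $(i,j)=(1,2)$ holds because $z_{12}=\sin\alpha$. For $(i,j)=(2,1)$ it is (17). From (12) and (16),

$$\tilde J_1=\frac{r_1}4+r_2h(p_0,p_1),\qquad \tilde J_2=\frac{r_3}4+\frac{r_2p_2}{1+\cos\alpha}.$$

These are equal by (14), which is condition (iii). Hence the design is optimal and $Z$ is a minimiser.

Every optimal design must be balanced for this $Z$. Three distinct points on a circle are affinely independent, so the optimal design is unique. Since every solution in the region gives an optimal design, the solution is unique too. ∎

### B Proof of Theorem 3(b) and (c)

**(b)** Let $K>m$. A cycle consists of one period for each $m$-element subset of the arms, in which exactly that subset is open. The trial consists of $K$ cycles, and all periods have the same size.

Each arm is open for a fraction $m/K$ of the trial. The design $p(1,\dots,1)$ equalises the informations, so (6) gives

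$$J^*=\frac{m}{K(1+\sqrt m)^2}.$$

For the regression analysis, allocate $\varepsilon=K^{-1/2}$ to control and $(1-\varepsilon)/m$ to each open arm. Let $q_s\in\mathbb R^K$ be the vector of experimental proportions, and put $M=\sum_sr_s\{\operatorname{diag}(q_s)-q_sq_s^\top\}$.

The diagonal entries of $M$ are equal and at least $(1-\varepsilon)(1-1/m)/K$. The off-diagonal entries are equal and negative, and each row sums to $\varepsilon(1-\varepsilon)/K$. One eigenvalue is therefore this row sum, and the other $K-1$ are at least the diagonal entry. By symmetry,

$$(M^{-1})_{ii}=\frac{\operatorname{tr}M^{-1}}K\le\frac1{\varepsilon(1-\varepsilon)}+\frac{K}{(1-\varepsilon)(1-1/m)} .$$

Every arm exits during the last cycle, so its analysis includes the first $K-1$ cycles. By (9), $\tilde J_i\ge(1-1/K)/(M^{-1})_{ii}$. Hence

$$\liminf_{K\to\infty}\frac{\tilde J^*}{J^*}\ge\Big(1-\frac1m\Big)\frac{(1+\sqrt m)^2}{m}=C_k .$$

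Together with (a), this proves (b).

**(c)** We use unnormalised period sizes. Let $\ell$ be a positive integer. Period 1 has size $\sqrt\ell$, and it is followed by $3\ell$ periods of size one. There are $8\ell$ *long* arms, which are open throughout. In addition, each of the $3\ell$ later periods has its own *short* arm, open in that period only. This schedule is uninterrupted.

Give the long arms weight $a_i=1$ and the short arms weight $a_i=2$. Then $t_1<1$ and $t_s=1$ for $s\ge2$. Since $\sum_ia_i^2=20\ell$, Theorem 1(a) gives

$$J^*\le\frac{3\ell+\sqrt\ell}{20\ell}.$$

For the regression analysis, allocate half of period 1 to control. In each later period, allocate $3/8$ to the short arm and nothing to control. In every period, divide the remaining patients equally among the long arms.

Let $\bar y_{*,s}$ be the mean outcome over all long arms in period $s$, and put $W=\bar y_{*,1}-\bar y_{0,1}$. We measure variances in units of $\sigma^2/N$. Then $W$ is unbiased for the average effect of the long arms, has variance $4/\sqrt\ell$, and is independent of the later data.

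For the short arm $i$ of period $s$, the estimator $\bar y_{i,s}-\bar y_{*,s}+W$ is unbiased. Its variance is

$$\frac83+\frac85+\frac4{\sqrt\ell}=\frac{64}{15}+\frac4{\sqrt\ell}.$$

For a long arm $j$, the estimator $W+(3\ell)^{-1}\sum_{s\ge2}(\bar y_{j,s}-\bar y_{*,s})$ is unbiased. The differences in the sum are independent, and each has variance $(1-\frac1{8\ell})\frac{64\ell}{5}$. So the total variance is at most $64/15+4/\sqrt\ell$.

Each of these estimators uses only data available when its arm exits. By the Gauss–Markov theorem, $\tilde J^*\ge(64/15+4/\sqrt\ell)^{-1}$. Therefore

$$\liminf_{\ell\to\infty}\frac{\tilde J^*}{J^*}\ge\frac{15}{64}\cdot\frac{20}{3}=\frac{25}{16}.\qquad∎$$
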